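# A Sharp Linear Cell Decomposition for Location Problems with One Barrier under Arbitrary Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the location of one new facility in the plane with respect to $M\ge2$ existing facilities and one barrier, where the objective is a convex, nondecreasing function of the barrier distances. For a circular barrier and Euclidean distances, Klamroth (2004) found $O(M^2)$ cells on whose open convex subsets the objective is convex, and asked about other barrier shapes and $l_p$ distances. We prove that $M$ cells suffice, for every norm and for every barrier bounded by a rectifiable Jordan curve, convex or not. Moreover, the objective has at most $M$ locally optimal values. Both bounds are attained for a circle and Euclidean distances. In that setting, a Weber problem with barrier radius one, total weight one and all existing facilities within distance $R$ of the center can be solved to absolute error $\varepsilon$ with $O(M\log^5(MR/\varepsilon))$ real operations.

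**Keywords:** *location, barriers to travel, geodesic convexity*

## 1 Introduction

A lake or a closed area between a facility and its customers changes the nature of a planar location problem. Each customer can be reached around either side of the barrier, and the choice between the two routes destroys the convexity of the objective. A natural remedy is to split the feasible region into cells on which convexity is restored. The number of cells then determines how many subproblems have to be solved.

The model goes back to Katz and Cooper (1981), who treated the Euclidean Weber problem with one circular barrier heuristically. For this barrier and $M$ existing facilities, Klamroth (2004) constructed a grid of shadow boundaries and bisection lines with $O(M^2)$ cells. She proved that the objective is convex on the open convex subsets of each cell, and she left other barrier shapes and other $l_p$ distances as open problems. We know of no later improvement of her bound.

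Other decompositions rely on piecewise linear data. Larson and Sadiq (1983) discretized the problem with rectilinear distances, and Klamroth (2001) reduced problems with polyhedral barriers to finitely many subproblems. Dearing *et al.* (2005) obtained polynomially many convex subproblems for block norms and suitably convex barriers. Among the computational approaches are branch and bound (Hansen *et al.*, 2000; Kepalas and Žilinskas, 2025) and genetic algorithms (Bischoff and Klamroth, 2007). These papers allow several barriers, whereas we consider only one.

Our methods come from metric geometry. Euclidean geodesic distance is known to be convex along shortest paths in simple polygons and Jordan domains (Pollack *et al.*, 1989; Bishop, 2005). Hershberger and Snoeyink (1994) used the universal cover to compute shortest paths of a given homotopy class, also under polygonal convex distance functions. Ivanov and Lytchak (2017) noted the convexity of the metric on a branched double cover of a strictly convex normed plane. Theorem 1 below is a version of these facts for arbitrary norms. The one-dimensional model for our decomposition is the intrinsic mean on a circle, where one cuts at the antipodes of the data (see Hotz and Huckemann, 2015). The main new step, Theorem 2, shows that a single circular coordinate also governs the choice of routes in the plane.

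Let the barrier $B\subset\mathbb R^2$ be a compact region bounded by a rectifiable Jordan curve, with $0\in\operatorname{int}B$. This includes all convex bodies and all simple polygons. The feasible region is $\mathcal F=\mathbb R^2\setminus\operatorname{int}B$. Lengths are measured in an arbitrary norm $\|\cdot\|$, which need not be smooth or strictly convex. The barrier distance $d_B(x,y)$ is the least length of an $x$-$y$-path in $\mathcal F$. Given existing facilities $a_1,\dots,a_M\in\mathcal F$, $M\ge2$, and a convex, nondecreasing function $f:\mathbb R_+^M\to\mathbb R$, the problem is

$$\min_{x\in\mathcal F}\ f_B(x)=f\big(d_B(x,a_1),\dots,d_B(x,a_M)\big).\tag{1}$$

Weighted sums give the Weber problem, and the maximum gives the center problem.

Section 2 develops the required properties of $d_B$. Section 3 contains the main result, Theorem 3: $\mathcal F$ is covered by at most $M$ closed connected cells on whose convex subsets $f_B$ is convex, and $f_B$ has at most $M$ locally optimal values. We also show there that both bounds are sharp. Section 4 gives a near-linear algorithm for the problem of Katz and Cooper, and Section 5 concludes.

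## 2 Properties of the Barrier Distance $d_B$

We separate the routes around $B$ by unrolling the polar angle. Let

$$\tilde{\mathcal F}=\{(\rho,\varphi):\rho>0,\ \varphi\in\mathbb R,\ (\rho\cos\varphi,\rho\sin\varphi)\in\mathcal F\},\qquad \tau(\rho,\varphi)=(\rho,\varphi+2\pi).$$

This is the universal cover of $\mathcal F$, and it is homeomorphic to a closed half-plane. Points of $\tilde{\mathcal F}$ are written in capitals, and their projections to $\mathcal F$ in the corresponding lower case letters. Lengths, angles and straight segments in $\tilde{\mathcal F}$ are those inherited from the plane. If $D(X,Y)$ denotes the least length of an $X$-$Y$-path in $\tilde{\mathcal F}$, then $D$ is invariant under $\tau$ and

$$d_B(x,y)=\inf_{n\in\mathbb Z}D(X,\tau^nY).\tag{2}$$

Since $\partial B$ is a rectifiable Jordan curve, nearby points are joined by a short path made of segments and a boundary arc. Hence $D$ is finite and continuous. Shortest paths exist by the Arzelà–Ascoli theorem.

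**Theorem 1.** *Any two points $X,Y\in\tilde{\mathcal F}$ are joined by a shortest path $c=c_{XY}:[0,1]\to\tilde{\mathcal F}$ such that*

$$D(A,c(t))\le(1-t)D(A,X)+tD(A,Y)\qquad\text{for all }A\in\tilde{\mathcal F},\ t\in[0,1].\tag{3}$$

*If a straight segment in $\tilde{\mathcal F}$ joins $X$ and $Y$, then $c$ is this segment, parameterized affinely.*

*Proof.* First let $B$ be a polygon. With the Euclidean length metric, $\tilde{\mathcal F}$ is complete, simply connected and locally CAT(0). It is therefore CAT(0), so Euclidean geodesics are unique and depend continuously on their end points, and local geodesics are geodesics (Bridson and Haefliger, 1999, II.4.1 and II.1.4). The geodesics are the polygonal paths whose consecutive edges enclose an angle of at least $\pi$, measured inside $\tilde{\mathcal F}$. They bend only at corners of the barrier.

Fix $A$, and let $g(Z)$ be the $\|\cdot\|$-length of the Euclidean geodesic from $A$ to $Z$. The function $g$ is continuous. Let $P\ne A$, and let $e_0$ be the direction in which the geodesic from $A$ arrives at $P$. All directions are normalized to have norm one. Choose a linear functional $\xi$ with $\xi(e_0)=1$ and $|\xi|\le\|\cdot\|$. For a feasible direction $e$ at $P$ and $Z=P+se$ with $s>0$ small, there are two cases.

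(i) The angle between $-e_0$ and $e$, measured inside $\tilde{\mathcal F}$, is at least $\pi$. Then the geodesic to $Z$ passes through $P$, and $g(Z)=g(P)+s$.

(ii) This angle is less than $\pi$. Consider the last edge of the geodesic to $P$. Let $W\neq P$ be the last corner at which the barrier touches this edge from the side of $e$, or the initial vertex of the edge if there is no such corner. For small $s$, the triangle $WPZ$ lies in $\tilde{\mathcal F}$, and replacing $WP$ by $WZ$ preserves the angle condition at $W$. Hence

$$g(Z)-g(P)=\|z-w\|-\|p-w\|\in[\,s\,\xi(e),\,s\,].$$

In both cases $g$ increases at rate at most one, so $g(Z)$ is at most the length of any polygonal $A$-$Z$-path. Every path can be straightened inside the triangles of a locally finite triangulation without becoming longer. Thus $g=D(A,\cdot)$ (compare Hershberger and Snoeyink, 1994).

Now let $c$ be the Euclidean geodesic from $X$ to $Y$, parameterized for the moment by $\|\cdot\|$-arc length. Let $P=c(t_0)\ne A$ be an inner point, and let $e_1,e_2$ be the backward and forward directions of $c$ at $P$. Put $\sigma_i=1$ if $e_i$ is in case (i), and $\sigma_i=\xi(e_i)$ otherwise. Then $|\sigma_i|\le1$, and $g(P+se_i)\ge g(P)+\sigma_is$ for small $s>0$. We claim that

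$$\sigma_1+\sigma_2\ge0.$$

This is clear if one of the directions is in case (i), or if $e_1=-e_2$. Otherwise $P$ is a corner, the angle between $e_1$ and $e_2$ exceeds $\pi$, and $-e_0$ splits it into two angles less than $\pi$. Consequently $e_0=\lambda_1e_1+\lambda_2e_2$ with $\lambda_1,\lambda_2>0$. The triangle inequality gives $|\lambda_2-\lambda_1|\le\|e_0\|=1$, and applying $\xi$ gives

$$\lambda_1(\sigma_1+\sigma_2)=1-(\lambda_2-\lambda_1)\sigma_2\ge0.$$

This proves the claim. It follows that $g(c(t))\ge g(c(t_0))+\sigma_2(t-t_0)$ near $t_0$. If $c(t_0)=A$, the same holds with slope zero.

A continuous function with a local supporting line at every inner point is convex. Otherwise, after subtraction of an affine function, it would have a maximum exceeding both end values on some subinterval, and the leftmost maximizer would have no local supporting line. Hence $g\circ c$ is convex, and rescaling $c$ to $[0,1]$ gives (3).

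For general $B$, choose increasing simple polygons $B_n\subset\operatorname{int}B$ whose interiors contain $0$ and exhaust $\operatorname{int}B$. The corresponding covers $\tilde{\mathcal F}_n$ decrease to $\tilde{\mathcal F}$, and their distances satisfy $D_n\le D$ on $\tilde{\mathcal F}$. The $X$-$Y$-paths $c_n$ constructed above have speed at most $D(X,Y)$. A subsequence therefore converges uniformly to a shortest path $c$ in $\tilde{\mathcal F}$. Apply the same compactness argument, together with lower semicontinuity of length, to shortest $A$-$c_n(t)$-paths. Along the subsequence we obtain

$$D(A,c(t))\le\liminf D_n(A,c_n(t))\le(1-t)D(A,X)+tD(A,Y).$$

If the segment $XY$ lies in $\tilde{\mathcal F}$, then every $c_n$ equals this segment. $\square$

We fix the paths $c_{XY}$ and call $G:\tilde{\mathcal F}\to\mathbb R$ *geodesically convex* if $G(c_{XY}(t))\le(1-t)G(X)+tG(Y)$ for all $X,Y,t$. Such a function is convex along straight segments, and each of its local minimizers is a global minimizer.

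It remains to decide which $n$ is optimal in (2). Let $K=\operatorname{conv}B$, and let $L$ be the length of $\partial K$. The counterclockwise curve $\partial K$, parameterized by arc length, lifts to a curve $\Gamma:\mathbb R\to\tilde{\mathcal F}$ with $\Gamma(t+L)=\tau\Gamma(t)$.

Each component of $\partial K\setminus B$ is an open segment, called a *lid*. Together with an arc of $\partial B$, it bounds a closed Jordan region in $\mathcal F\cap K$, called a *pocket*. Every point of $\mathcal F\cap\operatorname{int}K$ lies in exactly one pocket, and a path in $\mathcal F$ can leave a pocket only through the closure of its lid. A convex barrier has no pockets.

For $\nu\in\mathbb R$, let $\ell_\nu$ be the supporting line of $K$ with outer normal $(\cos\nu,\sin\nu)$, oriented so that $K$ lies on its left. Lift the closed half-plane on its right by requiring $|\varphi-\nu|<\pi/2$, and attach the lifts of all pockets whose lids lie in $\ell_\nu$. We call the resulting set $\Omega_\nu\subset\tilde{\mathcal F}$. It projects homeomorphically onto its image, and $\tau\Omega_\nu=\Omega_{\nu+2\pi}$. Put

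$$N(X)=\{\nu:X\in\Omega_\nu\}.$$

If $x\notin\operatorname{int}K$, this set describes the supporting lines that separate $x$ from $\operatorname{int}K$. If $x\in\operatorname{int}K$, it consists of the normal angle of one lid. In both cases $N(X)$ is a nonempty compact interval of length less than $\pi$. Inequalities involving such intervals are meant to hold for all their elements.

Let $\Phi_\nu\subset\Omega_\nu$ be the lift of the face $K\cap\ell_\nu$, which may be a single point. Let $\ell_\nu^-$ and $\ell_\nu^+$ be the closed half-lines of the lifted line that precede and follow $\Phi_\nu$. The end points of the face belong to $B$, so these half-lines run from the boundary of $\tilde{\mathcal F}$ to infinity. They cut $\tilde{\mathcal F}$ into the three parts

$$E_\nu^-=\{X:N(X)<\nu\}\cup\ell_\nu^-,\qquad \Omega_\nu,\qquad E_\nu^+=\{X:N(X)>\nu\}\cup\ell_\nu^+,$$

where $E_\nu^\pm$ is attached to $\Omega_\nu$ along $\ell_\nu^\pm$.

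**Lemma 1.**

*(a) If $X,Y\in\Omega_\nu$, then $D(X,Y)=d_B(x,y)$.*

*(b) If $X\in E_\nu^-$, $Y\in E_\nu^+$ and $Z\in\Phi_\nu$, then $D(X,Y)=D(X,Z)+D(Z,Y)$.*

*(c) $D(\Gamma(s),\Gamma(t))=|t-s|$ for all $s,t$.*

*Proof.* (a) Take an $x$-$y$-path in $\mathcal F$. If it meets $\ell_\nu$, replace the part between its first and last point on $\ell_\nu$ by a segment. The resulting path is no longer and lies in the projection of $\Omega_\nu$, so it lifts to an $X$-$Y$-path.

(b) Every $X$-$Y$-path meets $\ell_\nu^-$ and then $\ell_\nu^+$. Replace the part in between by a segment. This segment contains $\Phi_\nu$.

(c) Call a parameter $t$ extreme if $\Gamma(t)$ projects to an extreme point of $K$. Let $s<t$ be extreme, let $s<r<t$, and let $\nu\in N(\Gamma(r))$. Then $\Gamma(r)\in\Phi_\nu\subset\Gamma([s,t])$, so (b) gives

$$D(\Gamma(s),\Gamma(t))=D(\Gamma(s),\Gamma(r))+D(\Gamma(r),\Gamma(t)).$$

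By iteration, $D(\Gamma(s),\Gamma(t))$ is at least the length of every polygonal path inscribed in $\Gamma([s,t])$ at extreme parameters. The supremum of these lengths is $t-s$. Thus $\Gamma([s,t])$ is a shortest path, and so are its subarcs. Every bounded arc of $\Gamma$ is such a subarc. $\square$

By (c), the two Busemann functions of $\Gamma$ (Busemann, 1955),

$$b_+(X)=\inf_t\big(D(X,\Gamma(t))-t\big),\qquad b_-(X)=\inf_t\big(D(X,\Gamma(t))+t\big),$$

are finite and 1-Lipschitz with respect to $D$. The infima are monotone limits as $t\to+\infty$ and $t\to-\infty$, respectively. We define the *phase* $\theta$ and the *height* $\eta$ by

$$\theta=\tfrac12(b_--b_+),\qquad \eta=\tfrac12(b_-+b_+).$$

Since $b_\pm(\tau X)=b_\pm(X)\mp L$ and $b_\pm(\Gamma(t))=\mp t$, we have

$$\theta(\tau X)=\theta(X)+L,\qquad\eta(\tau X)=\eta(X),\qquad\theta(\Gamma(t))=t.$$

**Lemma 2.** *If $N(X)<N(Y)$, then $\theta(X)\le\theta(Y)$ and*

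$$D(X,Y)=b_+(X)+b_-(Y)=\eta(X)+\eta(Y)+\theta(Y)-\theta(X).$$

*Proof.* Choose $\nu$ with $N(X)<\nu<N(Y)$, and choose $\Gamma(s)\in\Phi_\nu$. For large $t$ we have $\Gamma(t)\in E_\nu^+$ and $\Gamma(-t)\in E_\nu^-$. Lemma 1(b) and (c) therefore give

$$b_+(X)=D(X,\Gamma(s))-s,\qquad b_-(Y)=D(Y,\Gamma(s))+s.\tag{4}$$

Adding these equations and using Lemma 1(b) proves the formula. Since $b_-(X)\le D(X,\Gamma(s))+s$, equation (4) also gives $\theta(X)\le s$. Symmetrically, $\theta(Y)\ge s$. $\square$

The next lemma treats the remaining pairs of points. Its equality case is needed for norms such as $l_1$ and $l_\infty$.

**Lemma 3.** *If $X,Y\in\Omega_\nu$, then $\theta(Y)-\theta(X)\le L/2$. In case of equality, $D(X,Y)=D(\tau X,Y)$.*

*Proof.* Assume that $\theta(Y)-\theta(X)\ge L/2$. Put

$$\Lambda=D(Y,\tau X),\qquad\psi(Z)=D(X,Z)+D(Z,Y).$$

We have $N(Y)<\nu+\pi<N(\tau X)$, so Lemma 2 gives $\Lambda=b_+(Y)+b_-(X)+L$. Hence, for all $t$,

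$$\psi(\Gamma(t))\ge b_+(X)+b_-(Y)=\Lambda+2\big(\theta(Y)-\theta(X)\big)-L\ge\Lambda.\tag{5}$$

By Lemma 1(b), some shortest path $\gamma$ from $Y$ to $\tau X$ passes through a point $Q\in\Phi_{\nu+\pi}$. Since $\nu<N(Q)<\nu+2\pi$, this path meets a point $U\in\ell_\nu^+$ before $Q$, and a point $\tau V$ with $V\in\ell_\nu^-$ after $Q$. For every $W\in\Phi_\nu$ we obtain

$$\begin{aligned}\Lambda&\ge D(X,V)+\|q-v\|+\|u-q\|+D(U,Y)\\&\ge D(X,V)+\|u-v\|+D(U,Y)\ \ge\ \psi(W).\end{aligned}\tag{6}$$

As $W$ lies on $\Gamma$, comparison with (5) shows that $\theta(Y)-\theta(X)=L/2$ and that equality holds throughout (6). It remains to prove $D(X,Y)=\Lambda$. We already know that $D(X,Y)\le\psi(W)=\Lambda$.

*Case 1: $\ell_\nu$ contains a lid.* Let $W\in\Phi_\nu$ be the lift of its midpoint, which is an interior point of $\tilde{\mathcal F}$. The vectors $e_1=q-v$ and $e_2=u-q$ are linearly independent, because $u\ne v$ and $q\notin\ell_\nu$. Equality in (6) means that $\|e_1\|+\|e_2\|=\|e_1+e_2\|$.

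For small $s>0$, consider the parallelogram with the four vertices $W\pm se_1\pm se_2$. One of its diagonals lies in the segment $VU$. In the path from $X$ via $V$ and $U$ to $Y$, which has length $\Lambda$, this diagonal can be replaced by either half of the boundary of the parallelogram without changing the length. Thus $\psi\le\Lambda$ at all four vertices, while $\psi=\Lambda$ at the center.

By Theorem 1, $\psi$ is geodesically convex, so it is constant on the parallelogram. Hence $W$ is a local, and therefore global, minimizer of $\psi$. This gives $\Lambda=\min\psi=D(X,Y)$.

*Case 2: $\ell_\nu$ contains no lid.* Then $x$ and $y$ lie in the closed half-plane to the right of $\ell_\nu$, and $D(X,Y)=\|x-y\|$. Suppose that $\|x-y\|<\Lambda$, and consider the convex function $\psi_0(z)=\|x-z\|+\|z-y\|$ on $\mathbb R^2$.

On the projection of $\gamma$ we have $\psi_0\le\Lambda$. Closed by the segment $xy$, this curve winds once around every point of $\operatorname{int}B$, so its convex hull contains $\operatorname{int}B$. Therefore $\psi_0\le\Lambda$ on $\operatorname{int}B$. A convex function with minimum below $\Lambda$ cannot equal $\Lambda$ on an open set. Hence $\min_K\psi_0<\Lambda$.

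Among the minimizers of $\psi_0$ over $K$, let $z$ be one closest to $\ell_\nu$, and put $T=\operatorname{conv}\{x,y,z\}$. By convexity, $\psi_0\le\psi_0(z)$ on $T$. If $z\in\ell_\nu$, then $T$ lies in the half-plane. Otherwise $T\cap K=\{z\}$, since any other point of $T\cap K$ would be a minimizer closer to $\ell_\nu$. In both cases $z\in\partial K$ and $T\subset\mathcal F$.

The lift of $T$ that contains the segment $XY$ thus has a vertex $\Gamma(t)$ with $\psi(\Gamma(t))=\psi_0(z)<\Lambda$. This contradicts (5). $\square$

**Theorem 2.** *If $X,Y\in\tilde{\mathcal F}$ satisfy $|\theta(X)-\theta(Y)|\le L/2$, then $d_B(x,y)=D(X,Y)$.*

*Proof.* Suppose first that $N(X)$ and $N(\tau^nY)$ are disjoint for every $n$. By Lemma 2,

$$D(X,\tau^nY)=\eta(X)+\eta(Y)+|\theta(Y)-\theta(X)+nL|.$$

This is minimal for $n=0$, and (2) gives the assertion.

Otherwise $X$ and some $Y'=\tau^nY$ lie in a common set $\Omega_\nu$. Then $d_B(x,y)=D(X,Y')$ by Lemma 1(a), and $|\theta(Y')-\theta(X)|\le L/2$ by Lemma 3. If $n\neq0$, this forces $n=\pm1$ and $\theta(Y')-\theta(X)=nL/2$. The equality case of Lemma 3, applied to $(X,Y')$ or to $(Y',X)$, then gives $D(X,Y')=D(X,Y)$. $\square$

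Thus a shortest route is found by regarding the two phases as points on a circle of length $L$ and taking the shorter arc between them.

## 3 Cells of Homotopic Invariance

Lift each existing facility $a_m$ to the point $A_m$ whose phase lies in $[0,L)$, and number the facilities by nondecreasing phase. Put $A_{m+M}=\tau A_m$ and $\theta_j=\theta(A_j)$, so that $\theta_1\le\dots\le\theta_{2M}$. For $k=1,\dots,M$, define the strip

$$S_k=\{X\in\tilde{\mathcal F}:\ \theta_k+L/2\le\theta(X)\le\theta_{k+1}+L/2\}$$

and the function

$$G_k(X)=f\big(D(X,A_{M+1}),\dots,D(X,A_{M+k}),\,D(X,A_{k+1}),\dots,D(X,A_M)\big).$$

The widths $\theta_{k+1}-\theta_k$ add up to $L$, so every point of $\mathcal F$ has a lift in some $S_k$.

The *cells* are the projections of $S_1,\dots,S_M$, with one exception. If $\theta_1=\dots=\theta_M$, then $S_M$ has width $L$. In this case we cut $S_M$ at its middle phase and use only the projections of the two halves. There are thus at most $M$ cells. They cover $\mathcal F$ and do not depend on $f$.

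**Lemma 4.** *If $0\le t-s<L$, then $S=\{X:s\le\theta(X)\le t\}$ is connected and projects homeomorphically onto a closed subset of $\mathcal F$.*

*Proof.* The sets $\tau^nS$ are closed, pairwise disjoint and locally finite. This gives the assertion about the projection.

Given $X$, choose $\nu>N(X)$ and $Z\in\Phi_\nu$. By (4), $b_+(X)-b_+(Z)=D(X,Z)$. Hence $b_+$ decreases at unit rate along a shortest $X$-$Z$-path. Since $b_-$ is 1-Lipschitz, $\theta$ does not decrease along this path. Every point of $\{\theta\ge s\}$ is therefore joined to $\Gamma([s,\infty))$ within this set, and the set is connected. By symmetry, so is $\{\theta\le t\}$.

These two closed sets cover $\tilde{\mathcal F}$. A closed half-plane is unicoherent, which means that any two closed connected sets covering it have a connected intersection. Hence $S$ is connected. $\square$

**Theorem 3.** *Consider problem (1) with $M\ge2$, an arbitrary norm, one barrier bounded by a rectifiable Jordan curve, and a convex, nondecreasing function $f$.*

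*(a) The feasible region is covered by at most $M$ closed connected cells, and $f_B$ is convex on every convex subset of each cell.*

*(b) Each $G_k$ is geodesically convex on all of $\tilde{\mathcal F}$ and satisfies $G_k(X)\ge f_B(x)$, with equality on $S_k$. In particular,*

$$\inf_{\mathcal F}f_B=\min_{1\le k\le M}\ \inf_{\tilde{\mathcal F}}G_k.$$

*(c) The function $f_B$ takes at most $M$ different values at its local minimizers, and it has at most $M$ strict local minimizers.*

*Proof.* We begin with (b). The path in (3) does not depend on $A$, and $f$ is convex and nondecreasing. Hence $G_k$ is geodesically convex. The inequality $G_k(X)\ge f_B(x)$ follows from (2). For $X\in S_k$ and $k+1\le j\le k+M$ we have

$$\theta(X)-L/2\le\theta_{k+1}\le\theta_j\le\theta_k+L\le\theta(X)+L/2.$$

By Theorem 2, every distance occurring in $G_k(X)$ is then the corresponding barrier distance. This proves (b).

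By Lemma 4, each cell is closed and connected, and every segment in it lifts to a segment in the corresponding strip. Thus (a) follows from (b).

Finally, let $x$ be a local minimizer of $f_B$, and let $X\in S_k$ be a lift of $x$. For $Z$ near $X$,

$$G_k(Z)\ge f_B(z)\ge f_B(x)=G_k(X).$$

So $X$ is a local, and hence global, minimizer of $G_k$, and $f_B(x)=\inf G_k$. If $x$ is strict, then $X$ is a strict local minimizer of $G_k$, and by geodesic convexity it is the only minimizer. This proves (c). $\square$

As an example, let $B$ be the unit disc and let the norm be Euclidean. Then $L=2\pi$, and we may take $\Gamma(t)=(1,t)$. For $X=(\rho,\varphi)$ and $\alpha=\arccos(1/\rho)$, the two tangents from $x$ to the circle give

$$N(X)=[\varphi-\alpha,\varphi+\alpha],\qquad\theta(X)=\varphi,\qquad\eta(X)=\sqrt{\rho^2-1}-\alpha.\tag{7}$$

The strips project to the sectors between consecutive *bisection lines* $\{-sa_m:s>0\}\cap\mathcal F$. All shadow boundaries can therefore be deleted from the grid of Klamroth (2004). These are what makes the grid quadratic: for existing facilities on the circle, they form an arrangement of $M$ tangent lines. The next result shows that no further reduction is possible.

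**Theorem 4.** *Let $B$ be the unit disc, let the norm be Euclidean, and let $M\ge2$.*

*(a) Consider a Weber problem with positive weights whose existing facilities have distinct polar angles. Suppose that a family of connected open subsets of $\mathcal F$ has dense union, and that $f_B$ is convex on the convex subsets of each member. Then the family has at least $M$ members.*

*(b) There is a center problem with $M$ strict local minimizers of pairwise different values. For odd $M$, there is a Weber problem with unit weights and $M$ strict local minimizers.*

*Proof.* (a) Near a point of the bisection line of $a_m$, Lemma 2, Theorem 2 and (7) give

$$d_B(x,a_m)=\eta(X)+\eta(A_m)+\pi-|\varphi-\theta_m-\pi|.$$

This function has a concave kink across the line. The other distances are smooth at all points of the line with $\rho>1$, except for the finitely many that are existing facilities or lie on a shadow boundary. Hence no member of the family meets a bisection line. Each member thus lies in one of the $M$ sectors, and each sector must contain a member.

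(b) Place the existing facilities on the circle. Then $d_B(x,a_m)$ is at least the angular distance between $x$ and $a_m$, with equality exactly when $\rho=1$. For both objectives, a strict local minimizer along the circle is therefore a strict local minimizer in $\mathcal F$.

Along the circle, the center objective equals $\pi$ minus the angular distance to the nearest point $-a_m$. If two consecutive points $-a_m$ have angular gap $\beta$, the midpoint of this gap is a strict local minimizer of value $\pi-\beta/2$. It suffices to choose $M$ different gaps.

For the Weber objective and odd $M$, take the vertices of a regular $M$-gon. Near $a_m$ on the circle, the distances to the other $M-1$ vertices have a constant sum. Hence every $a_m$ is a strict local minimizer. $\square$

## 4 Algorithms

We now turn Theorem 3 into an algorithm with a proven error bound for the problem of Katz and Cooper. In this section $B$ is the unit disc, the norm $|\cdot|$ is Euclidean, and

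$$f_B(x)=\sum_{m=1}^Mw_m\,d_B(x,a_m),\qquad w_m>0,\quad\sum_{m=1}^M w_m=1.$$

Let $R\ge2$ satisfy $|a_m|\le R$ for all $m$, let $0<\varepsilon<1$, and put $\Delta=5R$ and $\kappa=\log(MR/\varepsilon)$. Arithmetic operations, comparisons, square roots, and trigonometric functions and their inverses have unit cost.

The sectors are not convex, and we shall evaluate the objective only approximately. The following form of ternary search handles both difficulties.

**Lemma 5.** *Let $h$ be a $\Delta$-Lipschitz function on a compact interval of length at most $\Delta$, with minimum $h^*=h(s^*)$. Suppose that*

$$h(s)-h(s')\ge\frac{|s-s'|}{\Delta}\,\big(h(s)-h^*\big)\qquad\text{whenever $s'$ lies between $s$ and $s^*$.}\tag{8}$$

*Let $0<\sigma<1$, and suppose that $h$ can be evaluated with error at most $\delta=\sigma^2/(6\Delta^2)$. Then ternary search uses $O(\log(\Delta/\sigma))$ evaluations, and the smallest computed value differs from $h^*$ by at most $2\sigma$.*

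*Proof.* While the current interval is longer than $\sigma/\Delta$, evaluate $h$ at its two trisection points, and discard the outer third next to the point with the larger computed value. Ties are broken arbitrarily. At the end, evaluate $h$ at one point of the remaining interval.

If $s^*$ is never discarded, this last point satisfies $h\le h^*+\sigma$. Otherwise, let $s^*$ be discarded with the third next to $s'$, and let $s$ be the other trisection point. Then $h(s)-h(s')\le2\delta$ and $|s-s'|\ge\sigma/(3\Delta)$, so (8) gives $h(s)\le h^*+\sigma$. In both cases the smallest computed value lies in $[h^*-\delta,\,h^*+\sigma+\delta]$. $\square$

A direct evaluation of $G_k$ takes order $M$ operations. We speed it up with the tree and multipole techniques of Barnes and Hut (1986) and Greengard and Rokhlin (1987). The additional observation is that visibility can be handled by prefix sums.

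**Lemma 6.** *Let $0<\delta<1$ with $\log(1/\delta)=O(\kappa)$. After $O(M\kappa^3)$ operations of preprocessing, $G_k(X)$ can be computed with error at most $\delta$ in $O(\kappa^3)$ operations, for any $k$ and any $X=(\rho,\varphi)\in S_k$ with $\rho\le R$.*

*Proof.* Put $w_{m+M}=w_m$ and $a_{m+M}=a_m$. Write $N(X)=[\varphi-\alpha,\varphi+\alpha]$ and $N(A_j)=[\theta_j-\alpha_j,\theta_j+\alpha_j]$. Split $\{1,\dots,2M\}$ into

$$J^-=\{j:\theta_j+\alpha_j<\varphi-\alpha\},\qquad J^+=\{j:\theta_j-\alpha_j>\varphi+\alpha\}$$

and the remainder $J^0$. Since $X\in S_k$ and $\alpha+\alpha_j<\pi$, all $j\le k$ belong to $J^-$, and all $j>k+M$ belong to $J^+$. By Lemma 2,

$$G_k(X)=\sum_{j\in J^0}w_j|x-a_j|+\sum_{\substack{j\in J^-\\ j>k}}w_j\big(b_+(A_j)+b_-(X)\big)+\sum_{\substack{j\in J^+\\ j\le k+M}}w_j\big(b_+(X)+b_-(A_j)\big).$$

The set $J^-$ is an initial segment in the order by $\theta_j+\alpha_j$, and $J^+$ is a final segment in the order by $\theta_j-\alpha_j$. Prefix sums of $w_j$ and $w_jb_\pm(A_j)$, in these two orders and in the order by $j$, give the last two sums in $O(\log M)$ operations.

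For the first sum, identify $\mathbb R^2$ with $\mathbb C$. Build a quadtree of depth $O(\kappa)$ on $[-R,R]^2$ whose leaves have diameter at most $\delta$, keeping only squares that contain an existing facility. Let $p=\lceil\log_2(12R/\delta)\rceil$. For a square with center $z$, store its indices $j$ in both of the above orders, together with the prefix sums of

$$w_j\,(a_j-z)^m\,\overline{(a_j-z)}^{\,n},\qquad0\le m,n\le p.$$

This takes $O(M\kappa^3)$ operations in total. By subtracting the contributions of $J^-$ and $J^+$, we obtain these moments for the indices of $J^0$ in a given square with $O(\log M+p^2)$ operations.

Given $x$, descend from the root. Stop at a square if it is a leaf or if $|x-z|$ is at least its diameter. Only $O(1)$ squares per level are visited. In a leaf, replace each $a_j$ by $z$. In any other square at which we stop, $\zeta=(a_j-z)/(x-z)$ satisfies $|\zeta|\le1/2$, and

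$$|x-a_j|=|x-z|\sum_{m,n\ge0}\binom{1/2}{m}\binom{1/2}{n}(-\zeta)^m(-\bar\zeta)^n.$$

The binomial coefficients have modulus at most one, and $|x-z|\le3R$. Truncation to $m,n\le p$ therefore causes an error of at most $12R\,2^{-p}\le\delta$. The weighted sum of the truncated series is computed from the stored moments.

The weights in $J^0$ add up to at most one, so the total error is at most $\delta$. The cost is $O(\kappa(\log M+p^2))=O(\kappa^3)$. $\square$

**Algorithm 1** (Euclidean Weber problem with one circular barrier).

*Input:* The existing facilities, their weights, $R$ and $\varepsilon$.

*Step 1:* Sort the existing facilities by polar angle. Put $\sigma_1=\varepsilon/3$, $\sigma_2=\sigma_1^2/(12\Delta^2)$ and $\delta=\sigma_2^2/(6\Delta^2)$, and carry out the preprocessing of Lemma 6.

*Step 2:* For $k=1,\dots,M$, apply the search of Lemma 5 with $\sigma=\sigma_1$ to

$$h_k(\varphi)=\min_{1\le\rho\le R}G_k(\rho,\varphi),\qquad\theta_k+\pi\le\varphi\le\theta_{k+1}+\pi.$$

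Obtain each required value of $h_k$ by the same search over $\rho$ with $\sigma=\sigma_2$, evaluating $G_k$ by Lemma 6.

*Output:* The projection of an evaluated point with the smallest computed value.

**Theorem 5.** *Under the assumptions of this section, Algorithm 1 returns a point $x\in\mathcal F$ with $f_B(x)\le\min_{\mathcal F}f_B+\varepsilon$ after $O(M\log^5(MR/\varepsilon))$ operations.*

*Proof.* The map $(\rho,\varphi)\mapsto(\min\{\rho,R\},\varphi)$ fixes every $A_j$ and does not lengthen paths. Hence $h_k(\varphi)=\min_{\rho\ge1}G_k(\rho,\varphi)$. By Theorem 3(b), $\min f_B=\min_k\min h_k$.

We check the hypotheses of Lemma 5. The function $\rho\mapsto G_k(\rho,\varphi)$ is 1-Lipschitz and convex, so it satisfies (8). The function $h_k$ is $R$-Lipschitz. Let $s^*$ minimize it, let $s'$ lie between $s$ and $s^*$, and let $X$ and $X^*$ be points with $\rho\le R$ at which $h_k(s)$ and $h_k(s^*)$ are attained. Then

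$$D(X,X^*)\le2(R-1)+2\pi\le\Delta.$$

The path $c=c_{XX^*}$ has polar angle $s'$ at some time $t$. Inequality (3) with $A=X$ gives $|s-s'|\le D(X,c(t))\le t\Delta$. By geodesic convexity,

$$h_k(s')\le G_k(c(t))\le(1-t)h_k(s)+t\,h_k(s^*),$$

and (8) follows.

The inner search thus computes $h_k$ with error at most $2\sigma_2=\sigma_1^2/(6\Delta^2)$, as the outer search requires. The smallest computed value is at most $\min f_B+2\sigma_1$. The true value at the returned point exceeds it by at most $\delta\le\sigma_1$, which proves the error bound. There are $O(M\kappa^2)$ evaluations, each of cost $O(\kappa^3)$. $\square$

## 5 Conclusions

Around one barrier with a rectifiable Jordan boundary, the choice of a shortest route is governed by a single phase function, whatever the norm. This reduces the $O(M^2)$ cells of Klamroth (2004) to the optimal number $M$ and bounds the number of locally optimal values by $M$. For one barrier, it answers her question about $l_p$ distances for all $1\le p\le\infty$, and the bound does not depend on the shape or complexity of the barrier.

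The near-linear running time has been proved only for the Euclidean Weber problem with a circular barrier. For other shapes and norms, the cost of minimizing the functions $G_k$ depends on how shortest paths can be computed, and it would be interesting to know when a comparable bound holds. Our results do not cover several barriers, where the bisection lines of different barriers can cross and one phase no longer determines the routes.
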